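# The Approximation Threshold for Product-Projector Hamiltonians over Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hallgren, Lee, and Parekh gave a 0.796-approximation to the best product state of a 2-local qubit Hamiltonian whose terms are products of rank 1 projectors. We determine how far this ratio can be improved. The best ratio achievable in polynomial time equals that of Boolean MAX-2-AND. It is therefore at least 0.87414, and at most 0.87435 assuming the Unique Games Conjecture and NP ⊄ BPP. The equality itself is unconditional. Its proof writes the Bloch ball as a limit of sums of segments, which gives a reduction to MAX-2-AND with arbitrarily small loss. For arbitrary positive semidefinite terms the same reduction achieves 0.776 of the best product state. Against the maximum eigenvalue it achieves 0.607 for product projectors and 0.478 in general. Two examples limit the earlier methods: the product state relaxation of Hallgren, Lee, and Parekh cannot certify a ratio of 0.829, and their general algorithm has ratio below 0.423.

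## 1 Introduction

Many approximation algorithms for local Hamiltonians output a product state. Such an algorithm loses energy in two ways. The best product state may be far from optimal, and finding the best product state is itself NP-hard. This paper is mainly about the second loss.

Optimizing over product states is a constraint satisfaction problem (CSP) whose variables are unit vectors in $\mathbb R^3$. It contains the Boolean CSPs, which arise when all terms are diagonal. In general, different terms measure the same qubit along different axes, and one might expect this freedom to make approximation harder. We show that for products of projectors it does not.

### The MAX-2-Local Hamiltonian problem over product states

An instance of MAX-2-Local Hamiltonian (MAX-2-LH) is a sum $H$ of positive semidefinite (PSD) terms, each acting on two of $n$ qubits. We write $\mathrm{OPT}$ for the maximum eigenvalue of $H$ and $\mathrm{OPT}_{\rm prod}$ for the largest energy of a product state. A *product projector* is a tensor product of two rank 1 projectors on single qubits. It is the quantum analogue of a conjunction of two literals.

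### Related work

Gharibian and Kempe [11] proved that $\mathrm{OPT}_{\rm prod}\ge \mathrm{OPT}/2$, which is tight for a single singlet term. Hallgren, Lee, and Parekh [13] gave an algorithm achieving $0.328\,\mathrm{OPT}$. For product projectors they achieved $0.796\,\mathrm{OPT}_{\rm prod}$, and hence about $0.40\,\mathrm{OPT}$. Their constant 0.796 is the one Goemans and Williamson [12] obtained for MAX-DICUT. The classical constant was later raised to 0.874 [19, 5], but we know of no improvement for product projectors relative to $\mathrm{OPT}_{\rm prod}$.

Parekh and Thompson [21] raised 0.328 to 0.387. They later achieved $1/2$ for Quantum Max-Cut and, with a numerical verification, for PSD terms with no 1-local part. They conjectured the same ratio for all PSD terms [22].

For Quantum Max-Cut, the ratio 0.956 relative to $\mathrm{OPT}_{\rm prod}$ [8] is optimal under the Unique Games Conjecture (UGC) [17, 16]. The complexity of exact product state optimization is classified in [18]. Earlier reductions from local Hamiltonians to Boolean problems lose a constant factor [15], [21, Appendix F].

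### Our results

Let $\alpha_{\rm AND}$ be the supremum of the ratios achievable for MAX-2-AND in randomized polynomial time. Our main result, Theorem 9, is that the ratio 0.796 of [13] can be improved to any number below $\alpha_{\rm AND}$, and to no number above it. The upper limit is inherited from the classical problem. The new part is that this limit is reached, so allowing non-commuting product projectors cannot yield a stronger hardness ratio for the product state problem. The same holds with AND replaced by any finite set of Boolean predicates (Theorem 10).

One algorithm gives all the ratios in the table. A term is *separable* if it is a nonnegative combination of product projectors.

| Terms | Benchmark | Earlier | This paper | Limit for algorithms that output product states |
|---|---|---|---|---|
| separable | $\mathrm{OPT}_{\rm prod}$ | 0.796 [13] | $\alpha_{\rm AND}-\epsilon$ | $\alpha_{\rm AND}$ |
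| PSD | $\mathrm{OPT}_{\rm prod}$ | 0.387 [21] | 0.776 | $\alpha_{\rm AND}$ |
| separable | $\mathrm{OPT}$ | 0.40 [13] | 0.607 | $2/3$ |
| PSD | $\mathrm{OPT}$ | 0.387 [21] | 0.478 | $1/2$ |

Only in the first row do the two bounds meet. Section 6 gives examples showing that the first row cannot be certified by the product state relaxation of [13], and that the last row cannot be obtained by a better analysis of their general algorithm.

In terms of techniques, the algorithm of [13] for product projectors first solves a semidefinite program (SDP). It then confines each Bloch vector to the corners of a box, that is, a sum of three segments, determined by the SDP solution. We instead use a sum of many segments that nearly fills the Bloch ball. It is fixed before any SDP is solved and loses almost nothing, so any Boolean algorithm can be applied as a black box.

That the ball is a limit of sums of segments (a *zonoid*) is classical [3, 4]. It is equivalent to the embedding of $\ell_2$ in $L_1$, and embeddings of this kind are used to prove hardness of Grothendieck-type problems [9]. Our way of splitting a product projector into conjunctions follows the proof of Lemma 16 in [13]. Entangled terms do not split in this way, but we show that they do after adding an explicit constant.

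### Open questions

Is the threshold for arbitrary PSD terms also $\alpha_{\rm AND}$? Proposition 17 shows that our termwise reduction cannot prove this, whatever segments are used. Do product projectors on $d$-dimensional qudits have the same threshold as MAX-2-CSP over $d$ labels?

## 2 Background

### 2.1 Approximating quantum problems

An instance is $H=\sum_{e\in E}H_e$, where $E$ is a set of pairs of qubits and $H_e\succeq0$ acts on the pair $e$. Inputs have rational real and imaginary parts. Algorithms may be randomized, and their guarantees hold in expectation. A product state is a tensor product of single-qubit density matrices. Allowing mixed factors does not change $\mathrm{OPT}_{\rm prod}$.

▶ **Definition 1.** *The* product state threshold *of a class of instances is the supremum of all $\alpha$ for which a polynomial-time algorithm outputs a product state of expected energy at least $\alpha\,\mathrm{OPT}_{\rm prod}$ on every instance in the class. We denote it by $\alpha_{\rm proj}$ when every $H_e$ is a product projector, by $\alpha_{\rm sep}$ when every $H_e$ is separable, and by $\alpha_{\rm psd}$ for all instances.*

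The first class is the one in Theorem 14 of [13]. The second also allows weights and several projectors on one pair. By inclusion, $\alpha_{\rm psd}\le\alpha_{\rm sep}\le\alpha_{\rm proj}$.

### 2.2 Reducing MAX-2-AND to MAX-2-LH

Boolean variables take values in $\{\pm1\}$. A *clause* is a polynomial $(1\pm s)(1\pm t)/4$ in two distinct variables. MAX-2-AND asks to maximize a nonnegative combination of clauses.

Clauses are diagonal product projectors. The next lemma removes weights and repeated pairs by a standard sampling argument (compare [10]).

▶ **Lemma 2.** $\alpha_{\rm proj}\le\alpha_{\rm AND}$.

**Proof.** Take a MAX-2-AND instance on $n$ variables with total weight 1 and optimum $\omega\ge1/4$. Fix $0<\epsilon<1$ and make $N=\lceil10n/\epsilon^2\rceil$ copies of each variable. Independently for each pair of copies of two distinct variables $p,q$, place at most one clause on that pair. Each original clause on $p,q$ is chosen with probability equal to its weight.

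For an assignment $t$ to the copies, let $v(t)$ be the expected weight satisfied when each variable takes the value of a random one of its copies. The number of new clauses satisfied by $t$ is a sum of independent indicators with mean $N^2v(t)\le N^2$. By the Chernoff bound, it is within $\epsilon N^2$ of its mean for all $t$ simultaneously, except with probability $2^{nN+1}e^{-\epsilon^2N^2/3}\le\epsilon$.

The new instance is a diagonal Hamiltonian with at most one product projector per pair. Run an algorithm of ratio $\alpha$ on it, and sample $t$ by measuring the output in the computational basis. Outside the exceptional event, $\mathbb E\,v(t)\ge\alpha\omega-2\epsilon$. Overall we satisfy expected weight at least $\alpha\omega-3\epsilon\ge(\alpha-12\epsilon)\omega$. ◀

### 2.3 Approximating MAX-2-AND using SDP

The canonical SDP for MAX-2-AND has a unit vector $v_0$ and a unit vector $v_i$ for each variable $s_i$. In the objective, $s_i$ is replaced by $v_0\cdot v_i$ and $s_is_j$ by $v_i\cdot v_j$. Whenever $s_i$ and $s_j$ share a clause, the SDP requires

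$$(v_0\pm v_i)\cdot(v_0\pm v_j)\ge0\quad\text{for all four choices of signs.}\tag{1}$$

We use the following two results without proof. We ignore the arbitrarily small error in solving an SDP.

▶ **Theorem 3** ([5, Theorem 1.4 and Section 5]). *A polynomial-time rounding of the canonical SDP satisfies expected weight at least $\alpha_0:=0.87414$ times the SDP value.*

▶ **Theorem 4** ([2]). *Under the UGC, it is NP-hard to approximate MAX-2-AND with any constant ratio above $0.87435$.*

A proof of the UGC has been announced in [20]. None of our proofs depends on it.

### 2.4 Notation

Let $W=(W_1,W_2,W_3)$ be the Pauli matrices. The qubit state with Bloch vector $x\in\mathbb R^3$, $|x|\le1$, is $\rho(x)=(I+x\cdot W)/2$. It is a rank 1 projector when $|x|=1$. We write $\|\cdot\|$ for the operator norm and set $\operatorname{sgn}(0)=1$.

Expanding $H_e$ in the Pauli basis gives

$$f_e(x,y):=\operatorname{Tr}\big(H_e\,(\rho(x)\otimes\rho(y))\big)=c_e+a_e\cdot x+b_e\cdot y+x^TC_e\,y,$$

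where $c_e=\operatorname{Tr}(H_e)/4$, $a_e,b_e\in\mathbb R^3$, and $C_e\in\mathbb R^{3\times3}$. The maximally mixed state has energy $c:=\sum_ec_e$.

▶ **Lemma 5.** *We have $|a_e|,|b_e|,\|C_e\|\le c_e$ and $c\le\mathrm{OPT}_{\rm prod}\le\mathrm{OPT}\le4c$.*

**Proof.** For all unit vectors $x,y$, the quantities $f_e(x,0)$, $f_e(0,y)$, and $\frac12(f_e(x,y)+f_e(-x,-y))=c_e+x^TC_ey$ are nonnegative. This gives the first claim. For the second, the maximally mixed state is a product state, and $\|H_e\|\le\operatorname{Tr}H_e=4c_e$. ◀

## 3 The algorithm and analysis

### The setup

Fix a constant $0<\delta<1/4$. We need a finite version of the fact that the ball is a zonoid.

▶ **Lemma 6.** *There are $m=O(\delta^{-2})$, vectors $g_1,\dots,g_m\in\mathbb Q^3$, and unit vectors $u_1,\dots,u_m\in\mathbb R^3$ such that:*

*(a) $\sum_i|b\cdot g_i|\le|b|$ for all $b\in\mathbb R^3$;*

*(b) $\sum_i|g_i|\le2$;*

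*(c) $\big|\sum_i\operatorname{sgn}(u_i\cdot x)\,g_i-x\big|\le\delta$ for all unit vectors $x$;*

*(d) $\big\|\sum_ig_iu_i^T-\frac23I\big\|\le\delta$.*

**Proof.** Let $u$ be uniform on the unit sphere. For a unit vector $x$, the number $u\cdot x$ is uniform on $[-1,1]$. Together with rotational symmetry, this gives

$$2\,\mathbb E|u\cdot x|=1,\qquad 2\,\mathbb E[\operatorname{sgn}(u\cdot x)\,u]=x,\qquad 2\,\mathbb E[uu^T]=\tfrac23I.$$

Let $\eta=\delta/7$. Partition the sphere into $m=O(\eta^{-2})$ cells $A_i$ of diameter at most $\eta$. Choose $u_i\in A_i$, and set $h_i=2\,\mathbb E[u\,\mathbf 1_{u\in A_i}]$.

The vectors $h_i$ satisfy (a) and (b) by the triangle inequality. If $u\in A_i$ and $\operatorname{sgn}(u\cdot x)\ne\operatorname{sgn}(u_i\cdot x)$, then $|u\cdot x|\le\eta$, an event of probability $\eta$. So the $h_i$ satisfy (c) with error $4\eta$. They satisfy (d) with error $2\eta$, because $|u-u_i|\le\eta$ on $A_i$.

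Finally, choose rational $g_i$ within distance $\eta/m$ of $(1-\eta)h_i$. Properties (a) and (b) persist. Since $\sum_i|g_i-h_i|\le3\eta$, the errors in (c) and (d) are at most $7\eta$. ◀

For $s\in[-1,1]^m$ define

$$D(s):=\sum_{i=1}^ms_ig_i .$$

By (a), $b\cdot D(s)\le|b|$ for every $b$. Hence $|D(s)|\le1$, and $D(s)$ is a valid Bloch vector.

### The Boolean instance

Give each qubit $p$ a block of $m$ Boolean variables $s_p=(s_{p1},\dots,s_{pm})$. For $e=(p,q)$ set

$$F_e(s_p,s_q):=f_e(D(s_p),D(s_q)),\qquad F:=\sum_eF_e .$$

Then $F(s)$ is exactly the energy of the product state $\bigotimes_p\rho(D(s_p))$.

▶ **Lemma 7.** $\max_{s\in\{\pm1\}^{nm}}F(s)\ge(1-4\delta)\,\mathrm{OPT}_{\rm prod}$.

**Proof.** Let $(x_p)$ be the Bloch vectors of an optimal pure product state, and set $s_{pi}=\operatorname{sgn}(u_i\cdot x_p)$. By Lemma 6(c), $|D(s_p)-x_p|\le\delta$. By Lemma 5, the energy of $H_e$ changes by at most $\delta(|a_e|+|b_e|+2\|C_e\|)\le4\delta c_e$. Sum over $e$ and use $c\le\mathrm{OPT}_{\rm prod}$. ◀

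Call a polynomial in two blocks $s,t$ *conjunctive* if it is a nonnegative combination of the clauses $(1\pm s_i)(1\pm t_j)/4$.

▶ **Lemma 8.** *If $H_e$ is separable, then $F_e$ is conjunctive.*

**Proof.** It suffices to treat $H_e=\rho(b)\otimes\rho(b')$ for unit vectors $b,b'$. Define a random literal $\ell$ that equals $\operatorname{sgn}(b\cdot g_i)\,s_i$ with probability $|b\cdot g_i|$. By Lemma 6(a), these probabilities sum to at most 1. Divide the remaining probability equally between $s_1$ and $-s_1$. Then, as polynomials in $s$,

$$\mathbb E\,\ell=b\cdot D(s).\tag{2}$$

Define $\ell'$ independently from $b'$ and the block $t$. Then

$$F_e(s,t)=\frac{(1+b\cdot D(s))(1+b'\cdot D(t))}4=\mathbb E\,\frac{(1+\ell)(1+\ell')}4,$$

which is a convex combination of clauses. ◀

### The algorithm

> **Algorithm A.** MAX-2-LH through MAX-2-AND.
>
> 1. Input: the terms $H_e$, and an approximation algorithm $\mathcal B$ for MAX-2-AND.
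> 2. For each $e$, use linear programming to find the least $\kappa_e\ge0$ such that $F_e+\kappa_e$ is conjunctive, together with its clause weights.
> 3. Run $\mathcal B$ on the union of these weighted clauses, and get an assignment $s$.
> 4. Output $\bigotimes_p\rho(D(s_p))$ or the maximally mixed state, whichever has higher energy.

The linear programs are feasible because $1\pm s_i$, $1\pm t_j$, and $1\pm s_it_j$ are conjunctive. The Boolean instance has $nm$ variables and at most $4m^2|E|$ clauses, so the algorithm runs in polynomial time.

Let $\kappa=\sum_e\kappa_e$, and let $\mathrm{ALG}$ be the expected energy of the output. The objective of the Boolean instance is $F+\kappa$. If $\mathcal B$ has ratio $\alpha$, then Lemma 7 and Step 4 give

$$\mathrm{ALG}\ge\alpha(1-4\delta)\,\mathrm{OPT}_{\rm prod}-(1-\alpha)\kappa\qquad\text{and}\qquad\mathrm{ALG}\ge c.\tag{3}$$

We can now prove the main result.

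▶ **Theorem 9.** *We have $\alpha_{\rm proj}=\alpha_{\rm sep}=\alpha_{\rm AND}$. In particular, for separable terms a product state of expected energy at least $0.874\,\mathrm{OPT}_{\rm prod}$ can be found in polynomial time. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no constant ratio above $0.87435$ is achievable in polynomial time, even with one product projector per pair.*

**Proof.** For separable terms, $\kappa=0$ by Lemma 8. By (3), every ratio $\alpha$ for MAX-2-AND yields the ratio $\alpha(1-4\delta)$ for separable terms. Since $\delta$ is arbitrary, $\alpha_{\rm AND}\le\alpha_{\rm sep}$. Also $\alpha_{\rm sep}\le\alpha_{\rm proj}\le\alpha_{\rm AND}$ by Lemma 2. The numerical statements follow from Theorems 3 and 4. ◀

### Other predicates

Let $\Gamma$ be a finite set of satisfiable Boolean predicates of arity at most $k$, each identified with its multilinear polynomial. In MAX-CSP$(\Gamma)$, a constraint applies some $P\in\Gamma$ to literals of distinct variables.

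In the quantum version, a term is the projector $P(b_1\cdot W,\dots,b_r\cdot W)$. Here the $r$ observables act on distinct qubits, and the unit vectors $b_j\in\mathbb Q^3$ may vary from term to term. Both problems allow nonnegative weights and repeated tuples.

▶ **Theorem 10.** *The product state threshold of the quantum version equals the supremum of the polynomial-time approximation ratios for MAX-CSP$(\Gamma)$.*

**Proof.** Classical instances are those with every $b_j=(0,0,\pm1)$. For these, measuring a product state gives an assignment with the same expected value. So the quantum threshold is at most the classical one.

Conversely, the energy of a term on Bloch vectors $x_1,\dots,x_r$ is $P(b_1\cdot x_1,\dots,b_r\cdot x_r)$. Substitute $x_j=D(s_j)$. By (2) and multilinearity, the result is $\mathbb E\,P(\ell_1,\dots,\ell_r)$ for independent random literals $\ell_j$. Thus the total energy is the objective of a MAX-CSP$(\Gamma)$ instance with at most $(2m)^k$ constraints per term.

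The partial derivatives of $P$ on the solid cube are at most $1/2$ in absolute value. So the encoding in Lemma 7 loses at most $k\delta/2$ times the total weight. The maximally mixed state shows that $\mathrm{OPT}_{\rm prod}$ is at least $2^{-k}$ times the total weight. The relative loss therefore tends to zero with $\delta$. ◀

For example, the rank 3 projectors $I-\rho(b)\otimes\rho(b')$ have the same threshold as MAX-2-SAT. This is $0.9401\ldots$ assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [19, 1, 6].

## 4 Approximation for entangled terms

▶ **Theorem 11.** *We have $\dfrac{\alpha_{\rm AND}}{2-\alpha_{\rm AND}}\le\alpha_{\rm psd}\le\alpha_{\rm AND}$. In particular, for arbitrary PSD terms a product state of expected energy at least $0.776\,\mathrm{OPT}_{\rm prod}$ can be found in polynomial time.*

**Proof.** The upper bound follows from Lemma 2. Lemma 12 below gives $\kappa\le(1+2\delta)c\le(1+2\delta)\,\mathrm{ALG}$. Substituting into (3),

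$$\mathrm{ALG}\ge\frac{\alpha(1-4\delta)}{1+(1-\alpha)(1+2\delta)}\,\mathrm{OPT}_{\rm prod}.$$

The coefficient tends to $\alpha/(2-\alpha)$ as $\delta\to0$, and $\alpha_0/(2-\alpha_0)=0.7764\ldots$. ◀

▶ **Lemma 12.** *If $H_e\succeq0$, then $F_e+(1+2\delta)c_e$ is conjunctive.*

**Proof.** Write

$$F_e(s,t)=c_e+\sum_i(a_e\cdot g_i)s_i+\sum_j(b_e\cdot g_j)t_j+\sum_{i,j}\gamma_{ij}s_it_j,\qquad\gamma_{ij}:=g_i^TC_e\,g_j.$$

This polynomial is nonnegative on $[-1,1]^{2m}$, since its values there are energies of states.

*Duality.* By Farkas' lemma, it suffices to show that $\Lambda(F_e+(1+2\delta)c_e)\ge0$ for every linear functional $\Lambda$ that is nonnegative on all clauses. The four clauses on one pair of variables sum to 1, so $\Lambda(1)\ge0$. If $\Lambda(1)=0$, then $\Lambda$ vanishes on all clauses, and hence on $F_e$. So assume $\Lambda(1)=1$.

Put $\mu_i=\Lambda(s_i)$ and $\nu_j=\Lambda(t_j)$. Nonnegativity on clauses gives $|\mu_i|,|\nu_j|\le1$ and

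$$|\mu_i+\nu_j|-1\le\Lambda(s_it_j)\le1-|\mu_i-\nu_j|.$$

Consequently $\Lambda(F_e)\ge\Phi(\mu,\nu)$, where

$$\Phi(\mu,\nu):=c_e+a_e\cdot D(\mu)+b_e\cdot D(\nu)+\sum_{i,j}|\gamma_{ij}|\Big(\big|\mu_i+\operatorname{sgn}(\gamma_{ij})\nu_j\big|-1\Big).$$

We must show that $\Phi\ge-(1+2\delta)c_e$ on $[-1,1]^{2m}$.

*Reduction to three values.* This step is the half-integrality argument from roof duality [14]. Let $\theta$ be uniform in $(0,1)$, and set $\tau(z)=\operatorname{sgn}(z)\mathbf 1_{|z|>\theta}$. Then $\mathbb E\,\tau(z)=z$ for $|z|\le1$.

The function $\tau$ is odd and nondecreasing. Hence $\tau(z)+\tau(z')\ge0$ when $z+z'\ge0$, and $\tau(z)+\tau(z')\le0$ when $z+z'\le0$. It follows that $\mathbb E|\tau(z)+\tau(z')|=|z+z'|$. Applying $\tau$ to all coordinates gives $\Phi(\mu,\nu)=\mathbb E\,\Phi(\tau(\mu),\tau(\nu))$. So we may assume that $\mu,\nu\in\{-1,0,1\}^m$.

Let $U=\{i:\mu_i=0\}$ and $V=\{j:\nu_j=0\}$. The $(i,j)$ summand of $\Phi$ equals $-|\gamma_{ij}|$ on $U\times V$, and equals $\gamma_{ij}\mu_i\nu_j$ elsewhere. Therefore

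$$\Phi(\mu,\nu)=F_e(\mu,\nu)-\sum_{(i,j)\in U\times V}|\gamma_{ij}|.\tag{4}$$

*Using positivity.* Choose unit vectors $x,y$ with $x^TC_ey=\|C_e\|$. Set $\xi_i=\operatorname{sgn}(u_i\cdot x)$ and $\zeta_j=\operatorname{sgn}(u_j\cdot y)$. By Lemma 6(c),

$$\sum_{i,j}\gamma_{ij}\xi_i\zeta_j=D(\xi)^TC_eD(\zeta)\ge(1-2\delta)\|C_e\|.\tag{5}$$

By Lemma 6(a) and (b),

$$\sum_{i,j}|\gamma_{ij}|\le\sum_i|C_e^Tg_i|\le2\|C_e\|.\tag{6}$$

Let $\xi_U$ agree with $\xi$ on $U$ and vanish elsewhere, and define $\zeta_V$ likewise. Both $(\mu+\xi_U,\nu-\zeta_V)$ and $(\mu-\xi_U,\nu+\zeta_V)$ lie in the cube. Averaging the nonnegative values of $F_e$ at these two points gives

$$F_e(\mu,\nu)\ge\sum_{(i,j)\in U\times V}\gamma_{ij}\xi_i\zeta_j.$$

Substitute this into (4). Each difference $|\gamma_{ij}|-\gamma_{ij}\xi_i\zeta_j$ is nonnegative, so (5) and (6) yield

$$\Phi(\mu,\nu)\ge-\sum_{(i,j)\in U\times V}\big(|\gamma_{ij}|-\gamma_{ij}\xi_i\zeta_j\big)\ge-\sum_{i,j}\big(|\gamma_{ij}|-\gamma_{ij}\xi_i\zeta_j\big)\ge-(1+2\delta)\|C_e\|.$$

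Finally, $\|C_e\|\le c_e$ by Lemma 5. ◀

## 5 Approximating the maximum eigenvalue

The canonical SDP of our Boolean instance also has feasible solutions that come from entangled states. This lets us compare Algorithm A with $\mathrm{OPT}$ without paying the factor $1/2$ of [11].

▶ **Theorem 13.** *Let $\mathcal B$ be the algorithm of Theorem 3, and let $\delta$ be small enough. Then Algorithm A has expected energy at least $0.607\,\mathrm{OPT}$ for separable terms, and at least $0.478\,\mathrm{OPT}$ for arbitrary PSD terms.*

**Proof.** Let $|\psi\rangle$ be a top eigenvector of $H$, and let $z_p$ be the Bloch vector of its qubit $p$. For $e=(p,q)$ define the matrix $M_e$ by $x^TM_ey=\langle\psi|(x\cdot W)_p(y\cdot W)_q|\psi\rangle$, so that $\|M_e\|\le1$. Then $\mathrm{OPT}=c+L+Q$, where

$$L:=\sum_{e=(p,q)}(a_e\cdot z_p+b_e\cdot z_q),\qquad Q:=\sum_e\operatorname{Tr}(C_e^TM_e).$$

As in [13, Claim 12], regard the Hilbert space as a real inner product space. Set $v_0=|\psi\rangle$ and $v_{pi}=(u_i\cdot W)_p|\psi\rangle$. These are unit vectors. Every clause involves two different qubits, so the left side of (1) is the expectation of a product of two commuting PSD operators. The vectors are therefore feasible.

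With $R=\sum_ig_iu_i^T$, their objective value is

$$\kappa+\sum_{e=(p,q)}\Big(c_e+a_e\cdot Rz_p+b_e\cdot Rz_q+\operatorname{Tr}(C_e^TRM_eR^T)\Big).$$

By Lemma 6(d), $\|R-\frac23I\|\le\delta$, and so $\|RM_eR^T-\frac49M_e\|\le2\delta$. By Lemma 5, replacing $R$ with $\frac23I$ changes the summand for $e$ by at most $2\delta c_e+6\delta c_e$. Theorem 3 now gives

$$\mathrm{ALG}\ge\alpha_0\Big(c+\tfrac23L+\tfrac49Q-8\delta c\Big)-(1-\alpha_0)\kappa.\tag{7}$$

*Separable terms.* Here $\kappa=0$. A product projector is $(I+A)(I+B)/4$ for commuting $\pm1$-valued observables $A,B$ on the two qubits. Checking the four joint eigenvalues shows that

$$\big(I+\tfrac23A\big)\big(I+\tfrac23B\big)\succeq\tfrac{25}{36}(I+A)(I+B).$$

Summing over the projectors gives $c+\frac23L+\frac49Q\ge\frac{25}{36}\mathrm{OPT}$. By (7), the ratio is at least $\frac{25}{36}\alpha_0-8\delta$, and $\frac{25}{36}\alpha_0=0.60704\ldots$.

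*PSD terms.* The spin-flipped state $W_2^{\otimes n}\overline{|\psi\rangle}$ has energy $c-L+Q$, so the optimality of $|\psi\rangle$ forces $L\ge0$. Thus $c+\frac23L+\frac49Q\ge\frac59c+\frac49\mathrm{OPT}$. By (7) and Lemma 12,

$$\mathrm{ALG}\ge\tfrac49\alpha_0\,\mathrm{OPT}+\big(\tfrac{14}9\alpha_0-1\big)c-10\delta c.$$

We have $\frac{14}9\alpha_0>1$ and $\mathrm{OPT}/4\le c\le\mathrm{OPT}$. So the ratio is at least $\frac56\alpha_0-\frac14-10\delta$, and $\frac56\alpha_0-\frac14=0.47845$. ◀

▶ **Remark 14.** For separable terms, product states cannot guarantee more than $\frac23\mathrm{OPT}$. The term $\frac12\sum_{i=1}^3(I-W_i\otimes W_i)$ is a sum of six product projectors, with $\mathrm{OPT}=3$ and $\mathrm{OPT}_{\rm prod}=2$. The same bound appears in [21] for rank 2 projectors.

On the other hand, with one product projector on each edge of a $\Delta$-regular graph, $\mathrm{OPT}-\mathrm{OPT}_{\rm prod}=O(|E|\Delta^{-1/3})$ [7] and $\mathrm{OPT}\ge|E|/4$. There Theorem 9 gives the ratio $0.874-O(\Delta^{-1/3})$ against $\mathrm{OPT}$.

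## 6 Examples that limit the methods

We begin with the relaxation (S2) that [13] uses for product projectors. After rescaling, it has a unit vector $v_0$ and, for each qubit $p$, vectors $v_{p1},v_{p2},v_{p3}$ with $\sum_i|v_{pi}|^2=1$. Its objective is $\sum_ef_e$, with $x_{pi}$ replaced by $v_0\cdot v_{pi}$ and $x_{pi}x_{qj}$ by $v_{pi}\cdot v_{qj}$. The following example is diagonal, and it exploits the absence of the constraints (1).

▶ **Proposition 15.** *There is an instance with two product projectors on which $\mathrm{OPT}$ is at most $2(\sqrt2-1)<0.829$ times the value of (S2).*

**Proof.** Let $H=|00\rangle\langle00|_{12}+|10\rangle\langle10|_{13}$. The two projectors are orthogonal, so $\mathrm{OPT}=\mathrm{OPT}_{\rm prod}=1$. Take a unit vector $w\perp v_0$. Set $v_{p1}=v_{p2}=0$ for all $p$, and

$$v_{13}=w,\qquad v_{23}=\frac{v_0+w}{\sqrt2},\qquad v_{33}=\frac{v_0-w}{\sqrt2}.$$

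Each term contributes $(1+\sqrt2)/4$, so (S2) has value at least $(1+\sqrt2)/2$. ◀

Next consider Algorithm 1 of [13], for which the ratio 0.328 was proved. It solves a relaxation (S1) of $\mathrm{OPT}$ that has the same objective, but in which each triple $v_{p1},v_{p2},v_{p3}$ is orthonormal. It then picks a random direction $r$ and outputs the Bloch coordinates $\operatorname{sgn}(v_{pi}\cdot r)/\sqrt3$, up to one sign common to all qubits.

▶ **Proposition 16.** *There is an instance with a single rank 1 term on which Algorithm 1 of [13], started from any optimal solution of (S1), has expected energy below $0.423\,\mathrm{OPT}$.*

**Proof.** Let

$$O=\frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix},\qquad H=\frac14\Big(I-\sum_{i,j}O_{ij}\,W_i\otimes W_j\Big).$$

Since $O$ is a rotation, $H$ is the singlet projector conjugated by a unitary on one qubit. So $\mathrm{OPT}=1$.

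The objective of (S1) is $\frac14(1-\sum_iv_{1i}\cdot w_i)$, where the $w_i=\sum_jO_{ij}v_{2j}$ are unit vectors. Its optimum is at least $\mathrm{OPT}=1$, which forces $v_{1i}=-w_i$. Hence every optimal solution has $v_{1i}\cdot v_{2j}=-O_{ij}$.

For unit vectors $v,v'$, hyperplane rounding gives signs with correlation $\frac2\pi\arcsin(v\cdot v')$ [12]. The common sign does not affect the energy, because $H$ has no 1-local part. The expected energy is therefore

$$\frac14+\frac1{6\pi}\sum_{i,j}O_{ij}\arcsin O_{ij}=\frac14+\frac{4\arcsin\frac23+\arcsin\frac13}{6\pi}=0.4228\ldots.\qquad◀$$

The last example concerns our own reduction. It shows that the constant in Lemma 12 is asymptotically optimal for every choice of segments.

▶ **Proposition 17.** *Let $g_1,\dots,g_m\in\mathbb R^3$ be any vectors such that each unit vector is within distance $\delta$ of $D(s)$ for some $s\in\{\pm1\}^m$. If $H_e$ is the singlet projector and $F_e+\kappa_e$ is conjunctive, then $\kappa_e\ge(1-4\delta)c_e$.*

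**Proof.** The hypothesis gives $\sum_i|b\cdot g_i|\ge(1-\delta)|b|$ for all $b$. Averaging over unit vectors $b$ yields $\sum_i|g_i|\ge2(1-\delta)$. Hence $\sum_{i,j}|g_i\cdot g_j|\ge2(1-\delta)^2$.

In a conjunctive polynomial, the constant coefficient is at least the sum of the absolute values of the quadratic coefficients, because this holds for each clause. For the singlet, $f_e(x,y)=c_e(1-x\cdot y)$. So $c_e+\kappa_e\ge2(1-\delta)^2c_e\ge(2-4\delta)c_e$. ◀
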